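# Max k-Cut with a Guarantee of t Trees: the Fraction 1/(k−t) Is Optimal for k ≥ 50t

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Max $k$-Cut with subgraph guarantee, a weighted graph $G$ is to be $k$-colored so that a given subgraph $H$ is properly colored and little of the weight of $G\setminus H$ is monochromatic. When $H$ is a union of $t$ trees and $k\ge 2t$, Kann, Lagergren and Panconesi achieve the fraction $1/(k-2t+1)$. We give examples showing that no bound below $1/(k-t)$ is possible. We then prove that these examples are the worst case whenever $k\ge 50t$, by means of a probabilistic polynomial time algorithm with expected fraction at most $1/(k-t)$. For all $k\ge 2t+1$ we show that the examples are within a factor 4 of the worst case. For $k=2t+1$ this lowers the known bound from $1/2$ to less than $8/k$.

## 1 Introduction

When $k$ frequencies are allocated to a network of transmitters, some pairs of transmitters interfere so badly that they must be separated. For other pairs a shared frequency merely has a cost. Kann, Lagergren and Panconesi [5] model this by a weighted graph $G$ with a subgraph $H$ of guaranteed edges. A $k$-coloring must be proper on $H$, and it is judged by the fraction of the weight of $G\setminus H$ that is monochromatic.

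One of their two choices for $H$ is a union of $t$ successive maximum spanning trees. They show that random greedy coloring of a $d$-inductive graph gives the fraction $1/(k-d)$, and that a union of $t$ trees is $(2t-1)$-inductive. The result is $1/(k-2t+1)$, so each further tree costs two colors. We show that the true price is one color per tree when $k\ge50t$.

For $k\ge 2t$, let $\varphi(k,t)$ be the least fraction that can be guaranteed for all weighted graphs $G$ and all subgraphs $H$ that are unions of $t$ forests. (For $k<2t$ there may be no proper coloring, because $K_{2t}$ is such a union.) We prove the following.

- For all $k\ge 2t$ we have $\varphi(k,t)\ge 1/(k-t)$, even if $H$ must be a union of successive maximum spanning trees. Moreover, the bound $1/(k-d)$ for $d$-inductive graphs is optimal for all $d<k$.
- For $k\ge 50t$ we have $\varphi(k,t)=1/(k-t)$. The algorithm does not look at the weights, and it makes each pair of vertices monochromatic with probability at most $1/(k-t)$.
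- For all $k\ge 2t+1$ we have
$$\varphi(k,t)\le\Big(1+\frac1{k-2t}\Big)\frac1{k-3t/2}\le\frac4{k-t}.$$
Thus $\varphi(k,t)=\Theta(1/k)$ uniformly in this range.

The examples are elementary, and the work lies in showing that there are no worse ones. Both upper bounds need only that every subgraph of $H$ has average degree at most $2t$.

How does this compare with earlier work? We know of no previous improvement on [5] for unions of trees. The closest result is due to Ashvinkumar and Kenney [1], who construct an $O(1/\Delta)$-spread distribution on the $(\Delta+1)$-colorings of any graph of maximum degree $\Delta$. This gives the fraction $O(1/k)$ when the *maximum* degree of $H$ is at most $k-1$. Our third result obtains this fraction under a bound on the *average* degree of subgraphs. By the first result, it does not extend to $(k-1)$-inductive graphs.

On the structural side, Lasoń, Bosek, Gutowski and Przybyło [6] show that a union of $t$ forests becomes $t$-inductive after deleting the edges of a subgraph of maximum degree at most $t-1$. Our Lemma 3 is in a similar spirit. Their theorem does not by itself give a coloring, since the deleted edges are guaranteed too.

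We also borrow several standard ideas: symmetrization by a ghost sample [7], Dobrushin's bound on the spread of disagreements [2], balanced orientations [4], and the random eviction walk of cuckoo hashing [3].

Comment: the constant 50 is not optimized. We do not determine the exact value of $\varphi(k,t)$ for $k<50t$, and our upper bounds do not cover $k=2t$.

## 2 Preliminaries

Graphs are finite and simple, and $H$ has the same vertex set $V$ as $G$. The words *neighbor*, *adjacent* and *proper* always refer to $H$. The edges of $G\setminus H$ are called *soft*, and $w(f)>0$ is the weight of an edge $f$.

A graph is *$d$-inductive* if its vertices can be ordered so that each has at most $d$ earlier neighbors. For a real number $t\ge1$, a graph is *$t$-sparse* if every vertex set $S$ spans at most $t|S|$ edges. A union of $t$ forests is $t$-sparse.

We write $a=k-2t$ throughout. The indicator of an event or a set is $\mathbf 1$, and $\delta_i$ is the unit vector of color $i$.

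## 3 Lower bounds

### 3.1 Arbitrary colorings

**Lemma 1.** *Let $k\ge 2t$ and $n\ge2$. There is a weighted graph $G$ whose first $t$ successive maximum spanning trees are unique, such that every $k$-coloring proper on their union leaves a fraction at least $\frac1{k-t}-\frac1{n-1}$ of the soft weight monochromatic. For every $d<k$, there is also an instance with $H$ $d$-inductive that forces the fraction $\frac1{k-d}-\frac1{n-1}$.*

*Proof.* Split $K_{2t}$ into $t$ Hamiltonian paths (Walecki's decomposition) and choose distinct vertices $z_1,\dots,z_t$ in it. Add a set $L$ of $n$ new vertices. Let $T_i$ consist of the $i$th path and all edges from $z_i$ to $L$, and give its edges weight $t+2-i$. Finally, join all pairs in $L$ by edges of weight 1.

After $T_1,\dots,T_{i-1}$ are removed, the heaviest remaining edges are exactly those of the spanning tree $T_i$. So $T_i$ is the unique maximum spanning tree at that stage, and the soft edges are the pairs in $L$.

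The vertices $z_i$ get distinct colors, which leaves $q=k-t$ colors for $L$. By convexity at least $(n^2/q-n)/2$ pairs in $L$ are monochromatic. This is a fraction
$$\frac{n/q-1}{n-1}\ge\frac1q-\frac1{n-1}.$$
For the last statement, let $H$ be $K_d$ completely joined to $L$, and use the same count with $q=k-d$. ∎

### 3.2 Greedy colorings

The algorithm of [5] gives each vertex in turn a uniformly random color not used by an earlier neighbor. Choosing a better order for $H$ does not bring it down to $1/(k-t)$.

**Lemma 2.** *Let $k\ge3t$, and let $H$ be $K_{2t}$ minus a perfect matching. For every fixed order, random greedy coloring makes some pair monochromatic with probability at least $1/(k-2t+3)$.*

*Proof.* Let $v$ be the last vertex and $u$ its non-neighbor. The color of $u$ is available to $v$. There are $k-2t+2+X$ available colors, where $X$ counts the monochromatic pairs among the other $t-1$ non-adjacent pairs. We have $\mathbb E X\le (t-1)/(k-2t+2)\le1$, and Jensen's inequality finishes the proof. ∎

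## 4 Probability 1/(k−t) for soft edges

In this section $H$ is $t$-sparse and $k\ge50t$. We construct a random proper coloring in which every pair is monochromatic with probability at most $1/(k-t)$.

The vertices are colored one at a time. A vertex $v$ with $t+s$ earlier neighbors is short of $s$ colors, and this must be made up separately for each earlier vertex $u$. If $u$ is non-adjacent to many neighbors of $v$, then the color of $u$ is often blocked at $v$ anyway. Otherwise $v$ has to avoid that color deliberately. We choose an order in which little such avoidance is needed, and then carry it out in a way that hardly affects other pairs.

### 4.1 The order

**Lemma 3.** *The vertices of $H$ can be ordered so that the following holds for every $v$. The set $N(v)$ of earlier neighbors has size at most $2t$. With $s(v)=\max(0,|N(v)|-t)$, there are numbers $\kappa_v(u)\in[0,s(v)]$, one for each earlier non-neighbor $u$ of $v$, such that*

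*(a) $\sum_u\kappa_v(u)\le2t^2$;*

*(b) each such $u$ is non-adjacent to at least $2(s(v)-\kappa_v(u))$ vertices of $N(v)$.*

*Proof.* It suffices to find a vertex that can be placed last, since we can then delete it and repeat.

Call $z$ *low* if $\deg z\le2t$. At least one vertex is low. Put $\lambda(z)=1/2$ for low $z$ and $\lambda(z)=t/\deg z$ otherwise. Let a low vertex $v$ take $1-\lambda(z)$ from each incident edge $vz$, and let any other vertex $z$ take $\lambda(z)$ from each incident edge.

At most 1 is taken from each edge, so at most $t|V|$ is taken in all. Each vertex that is not low takes exactly $t$. Hence some low vertex $v$ takes at most $t$, that is,
$$\sum_{z\in N(v)}\lambda(z)\ge\deg v-t .$$
Choose $0\le\lambda'(z)\le\lambda(z)$ with $\sum_{z\in N(v)}\lambda'(z)=s(v)$. Let $\kappa_v(u)$ be the sum of $\lambda'(z)$ over the common neighbors of $u$ and $v$. Then
$$\sum_u\kappa_v(u)\le\sum_{z\in N(v)}\lambda(z)\deg z\le t\deg v\le2t^2 .$$
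The vertices of $N(v)$ not adjacent to $u$ have total $\lambda'$-value $s(v)-\kappa_v(u)$, and each has value at most $1/2$. This gives (b). ∎

### 4.2 The coloring

Each vertex $v$ receives two *labels* with values in $[k]$: its color $c(v)$ and a *ghost* $g(v)$. A vertex that avoids $c(x)$ moves the corresponding probability to $g(x)$.

**Algorithm A.**

1. Order the vertices as in Lemma 3.
2. For each $v$, form a set $P(v)$ of *partners*. Include each earlier non-neighbor $x$ with probability $\rho_v(x)=2\kappa_v(x)/k$, making all choices independently.
3. For each $v$ in order, do the following.
   - The *inputs* of $v$ are the labels $c(z)$ for $z\in N(v)$, and the labels $c(x),g(x)$ for $x\in P(v)$. Call a partner $x$ *active* if each of the values $c(x)$ and $g(x)$ occurs exactly once among the inputs.
   - Let $A(v)=[k]\setminus c(N(v))$, and put
   $$h_v=\mathbf 1_{A(v)}+\sum_{x\text{ active}}\big(\delta_{g(x)}-\delta_{c(x)}\big),\qquad p_v=\frac{h_v}{|A(v)|}.$$
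   - Draw $c(v)$ and then $g(v)$ independently from $p_v$.

The labels of active partners have distinct values, all in $A(v)$. Thus $h_v$ takes values in $\{0,1,2\}$ and $p_v$ is a probability distribution on $A(v)$. In particular, $c$ is proper.

**Lemma 4.** *For any partner set and any values of the inputs of $v$:*

*(a) $p_v(i)\le2/a$ for every color $i$;*

*(b) $p_v(i)\ge1/k$ unless $i$ is the color of a vertex in $N(v)\cup P(v)$;*

*(c) changing one input changes $p_v$ by at most $3/a$ in total variation distance.*

*Proof.* Parts (a) and (b) follow from $a\le|A(v)|\le k$.

For (c), let one input change from $i$ to $j$, and let $h,h'$ be the old and new vectors. Apart from the owner of this input, at most one partner becomes active (one with a label $i$) and at most one becomes inactive (one with a label $j$). Each of these changes adds a difference of two unit vectors to $h$.

If the owner is a neighbor, then $A(v)$ also gains at most one color and loses at most one. If the owner is a partner, then $A(v)$ is unchanged and the owner's term changes by zero or by a difference of two unit vectors. In both cases the positive and negative parts of $h-h'$ each have sum at most 3.

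By symmetry assume that the sum $m$ of $h$ is at least the sum of $h'$. Both distributions are then pointwise at least $\min(h,h')/m$. This vector has sum at least $1-3/m\ge1-3/a$. ∎

Part (a) has a consequence that we use repeatedly. Given all the partner sets, two distinct labels are equal with probability at most $2/a$, and three are equal with probability at most $4/a^2$.

By Lemma 3(a), the expected number of inputs of a vertex is at most $D=2t+8t^2/k$. Since $k\ge50t$ and $t\ge1$,
$$t/k\le0.02,\qquad a\ge0.96k\ge48,\qquad D/a\le0.045. \tag{1}$$

Now fix a vertex $v$ and an earlier non-neighbor $u$. Write $s=s(v)$ and $\kappa=\kappa_v(u)$.

For any earlier non-neighbor $x$ of $v$, put $F_x=1/|A(v)|$ if $c(x)\ne g(x)$ and neither value occurs among the inputs of $v$ owned by vertices other than $x$. Otherwise put $F_x=0$. Define
$$\Gamma_x=\mathbb E\Big[F_x\big(\mathbf 1\{g(x)=c(u)\}-\mathbf 1\{c(x)=c(u)\}\big)\Big].$$
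The expression in brackets depends only on $P(v)\setminus\{x\}$ and on labels of vertices before $v$. It is therefore independent of the event $x\in P(v)$. Taking the expectation of $p_v(c(u))$ gives
$$\Pr[c(v)=c(u)]=\mathbb E\,\frac{\mathbf 1\{c(u)\in A(v)\}}{|A(v)|}+\rho_v(u)\Gamma_u+\sum_{x\ne u}\rho_v(x)\Gamma_x. \tag{2}$$
The next three lemmas deal with the three terms.

**Lemma 5.** $\Pr[c(u)\notin A(v)]\ge0.78\cdot2(s-\kappa)/k$.

*Proof.* Let $Z$ be the set of vertices of $N(v)$ not adjacent to $u$. Then $2(s-\kappa)\le|Z|\le2t$.

For $z\in Z$, let $y$ be the later of $u,z$ and $y'$ the earlier. We have $y'\notin N(y)$ and $\Pr[y'\in P(y)]\le2t/k$. The probability that $c(y')$ equals some other label that is an input of $y$ is at most $2D/a$. By Lemma 4(b),
$$\Pr[c(z)=c(u)]\ge\frac1k\Big(1-\frac{2t}k-\frac{2D}a\Big).$$
Two of these events occur together with probability at most $4/a^2$, and $\binom{|Z|}2\le t|Z|$. The Bonferroni inequality and (1) give
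$$\Pr[c(u)\in c(Z)]\ge\frac{|Z|}k\Big(1-\frac{2t}k-\frac{2D}a-\frac{4tk}{a^2}\Big)\ge0.78\,\frac{|Z|}k. \qquad∎$$

**Lemma 6.** $\Gamma_u\le-0.77/k$.

*Proof.* Since $F_u=0$ when $g(u)=c(u)$, we have $\Gamma_u=-\mathbb E F_u$. A union bound and (1) give $\Pr[F_u=0]\le(2D+1)\cdot2/a\le0.23$. Whenever $F_u\neq0$ we have $F_u\ge1/k$. ∎

The third term is the harm done to the pair $u,v$ by the other partners of $v$. The ghosts make most of it cancel.

**Lemma 7.** $\sum_{x\ne u}\max(0,\Gamma_x)\le0.18/k$.

*Proof.* Condition on all the partner sets. For a vertex $x$, couple two runs of step 3 as follows. They agree before $x$. The second run uses the two labels that the first run draws for $x$, but exchanged. Each later label is drawn from a maximal coupling of its two conditional distributions. Since $c(x)$ and $g(x)$ are independent and identically distributed given the past, both runs have the correct law. Superscripts indicate the run.

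Define $I_x(\ell)$ for each label $\ell$. It is 0 for labels of vertices before $x$, and 1 for the two labels of $x$. For a label $\ell$ of a later vertex $y$, put
$$I_x(\ell)=\frac3a\sum_{\ell'\text{ input of }y}I_x(\ell').$$
Given the history of both runs, such a label differs between them with probability at most $3/a$ times the number of inputs of $y$ that differ. This follows from Lemma 4(c) and the triangle inequality. By induction,
$$\Pr[\ell\text{ differs}]\le I_x(\ell). \tag{3}$$

Now let $x\ne u$, and let $B$ be the event $g^1(x)=c^1(u)=c^2(u)$. We claim that
$$\Pr[B\text{ and }\ell\text{ differs}]\le\frac2a\,I_x(\ell). \tag{4}$$
We check this in the order in which labels are drawn.

- If $\ell$ is $c(u)$, or belongs to a vertex before $x$, the left side is 0.
- If $\ell$ belongs to $x$, use $\Pr[B]\le2/a$.
- If $\ell$ comes after the labels of $x$ but before $c(u)$, condition on the history just before $c(u)$ is drawn. Then $B$ has probability at most $2/a$, and (3) applies.
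- If $\ell$ comes after both the labels of $x$ and $c(u)$, then $B$ is already determined. The left side is at most $\frac3a\sum_{\ell'}\Pr[B\text{ and }\ell'\text{ differs}]$, summed over the inputs of the owner of $\ell$, and induction applies.

Let $x\neq u$ be an earlier non-neighbor of $v$. The conditional value of $\Gamma_x$, given the partner sets, is the expectation of
$$F^1_x\,\mathbf 1\{g^1(x)=c^1(u)\}-F^2_x\,\mathbf 1\{c^2(x)=c^2(u)\}.$$
This is at most $1/a$. Recall that $c^2(x)=g^1(x)$ and that $F_x$ is symmetric in the two labels of $x$. So the expression can be positive only if $c(u)$ differs, or if $B$ holds and an input of $v$ not owned by $x$ differs. By (3) and (4), its expectation is at most
$$\frac1a\Big(I_x(c(u))+\frac2a\sum_{\substack{\ell\text{ input of }v\\ \text{not owned by }x}}I_x(\ell)\Big). \tag{5}$$

It remains to sum over $x$ and average over the partner sets. For a label $\ell$ of a vertex $y$, put $J(\ell)=\sum_{x\ne y}I_x(\ell)$, where $x$ ranges over all other vertices. Then
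$$J(\ell)=\frac3a\sum_{\ell'\text{ input of }y}\big(1+J(\ell')\big).$$
For each label $\ell'$ of a vertex before $y$, the number $J(\ell')$ is independent of $P(y)$. Since $3D/a\le0.135$ and $0.135\cdot1.157\le0.157$, induction gives $\mathbb E J(\ell)\le0.157$ for all $\ell$.

By the same independence, the sum of $J$ over the inputs of $v$ has expectation at most $0.157D$. The bounds (5) are nonnegative, so
$$\sum_{x\ne u}\max(0,\Gamma_x)\le\frac{0.157}a\Big(1+\frac{2D}a\Big)\le\frac{0.18}k. \qquad∎$$

**Theorem 8.** *If $H$ is $t$-sparse and $k\ge50t$, Algorithm A colors $H$ properly and makes each pair of distinct vertices monochromatic with probability at most $1/(k-t)$. Hence $\varphi(k,t)=1/(k-t)$ for all integers $t\ge1$ and $k\ge50t$.*

*Proof.* Adjacent pairs are never monochromatic, so take $u,v$ as above. If $s=0$, then $v$ has no partners and chooses uniformly among at least $k-t$ colors.

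Suppose $s>0$. Then $|A(v)|\ge k-t-s$, and $0.96k\le k-t-s\le k$. Also $\rho_v(u)=2\kappa/k$, and $\rho_v(x)\le2s/k$ for all $x$. Inserting Lemmas 5, 6 and 7 in (2) gives
$$
\begin{aligned}
(k-t-s)\Pr[c(v)=c(u)]
&\le1-0.78\,\frac{2(s-\kappa)}k-0.96\cdot0.77\,\frac{2\kappa}k+0.18\,\frac{2s}k\\
&\le1-(0.73-0.18)\frac{2s}k\\
&=1-\frac{1.1\,s}k\ \le\ 1-\frac s{k-t}\ =\ \frac{k-t-s}{k-t}.
\end{aligned}
$$
This proves the first statement. The second follows by linearity of expectation and Lemma 1. ∎

As for the running time, each vertex of the order and its numbers $\kappa_v$ are found with $O(t|V|)$ arithmetic operations. Algorithm A therefore needs $O(t|V|^2+k|V|)$ arithmetic operations and random draws.

## 5 Many guaranteed trees

In this section $H$ is $t$-sparse and we assume only $k\ge2t+1$, that is, $a\ge1$. We show that some proper coloring has monochromatic fraction at most
$$p=\frac{1+1/a}{k-3t/2}.$$
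A vertex may now have just one available color, so we let it take the color of a neighbor, who must then choose again. The graph is colored in layers, chosen so that these evictions rarely return to the same vertex.

### 5.1 The layers

**Lemma 9.** *Every nonempty $t$-sparse graph has a nonempty vertex set $U$ with the following property. There are numbers $\theta(x,y)\in[\frac13,\frac23]$ for adjacent $x,y\in U$, with $\theta(x,y)+\theta(y,x)=1$, such that*
$$\tfrac23\,b(x)+\sum_y\theta(x,y)\le t\qquad\text{for all }x\in U.$$
*Here $b(x)$ is the number of neighbors of $x$ outside $U$, and the sum is over its neighbors in $U$.*

*Proof.* Split every edge of the graph between its ends into shares $\theta(x,y),\theta(y,x)\in[\frac13,\frac23]$ of sum 1. The *load* of a vertex is the sum of its shares. Choose the shares to minimize the sum of the squared loads, and let $U$ be the set of vertices of load at most $t$. The average load is at most $t$, so $U$ is nonempty.

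If $x\in U$ is adjacent to $y\notin U$, then $x$ has the smaller load. Minimality therefore forces $\theta(x,y)=\frac23$. ∎

Apply the lemma to $H$, delete $U$, and repeat. The resulting sets are the *layers*, and we color them in the reverse of the order in which they were found. While a layer $U$ is being colored, the layers already colored stay fixed and the remaining ones are ignored. Thus $b(x)$ counts neighbors in fixed layers.

For adjacent $x,y\in U$ define
$$e(x,y)=\min\big(\tfrac12,\ \tfrac32-2\theta(x,y)\big),$$
and put $e(x,y)=0$ for all other pairs. For adjacent pairs, checking the cases $\theta(x,y)\le\frac12$ and $\theta(x,y)\ge\frac12$ gives
$$\tfrac12\le1-e(x,y)\le\tfrac32\theta(x,y),\qquad 1-e(x,y)+e(y,x)=2\theta(x,y).$$
Let $R_x=k-b(x)-\sum_y(1-e(x,y))$, summed over the neighbors of $x$ in $U$. Lemma 9 now yields
$$k-\tfrac32t\le R_x\le k,\qquad \sum_y e(y,x)\le R_x-a. \tag{6}$$

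### 5.2 Coloring one layer

A *walk from $v\in U$* removes the color of $v$, if it has one, and makes a step at $v$. A *step at $x$* assigns a weight to each color:

- weight 1 if no neighbor of $x$ has that color;
- weight $e(x,y)$ if exactly one neighbor $y$ has it, and $y\in U$;
- weight 0 otherwise.

Then $x$ takes a color with probability proportional to its weight. If a neighbor $y$ has that color, $y$ loses it and the next step is at $y$. Otherwise the walk ends. The partial coloring remains proper throughout.

Charge 1 for each neighbor of $x$ in a fixed layer, and $1-e(x,y)\ge\frac12$ for each neighbor $y\in U$. The weight of a color is at least 1 minus the total charge of the neighbors having it. So the total weight is at least $R_x$. Whatever the history, a step at $x$ therefore satisfies
$$\Pr[x\text{ takes a given color}]\le\frac1{R_x},\qquad \Pr[\text{the next step is at }y]\le\frac{e(x,y)}{R_x}. \tag{7}$$

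Consider the soft edges with one end in $U$ and the other in $U$ or in a fixed layer. Let $W$ be their total weight, and let $m(c)$ be the weight of those that are monochromatic under $c$. For such an edge $f$, let $X_f$ be the set of its ends in $U$. We use the potential
$$\Phi(c)=\sum_{f\text{ monochromatic}}\frac{w(f)}{|X_f|},$$
summed over the same edges.

**Algorithm B.** The algorithm has a parameter $\varepsilon>0$. For each layer $U$ in turn:

1. While $U$ has an uncolored vertex, run a walk from it.
2. While $m(c)>(1+\varepsilon)pW$, run a walk from a uniformly random vertex of $U$. Keep the result if it lowers $\Phi$, and discard it otherwise.

**Lemma 10.** *Given any history leading to a step at $x$, the expected number of subsequent steps of the walk at $y$ is at most $R_y/(2aR_x)$.*

*Proof.* Let $M$ be the matrix with entries $M(x,y)=e(x,y)/R_y$. Multiplying the bounds (7) along each possible sequence of steps shows that the expectation is at most $(R_y/R_x)\sum_{j\ge1}M^j(x,y)$.

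By (6), for every $z\in U$,
$$M(x,z)\le\frac1{2R_z}\le\frac1{2a}\Big(1-\sum_{x'}M(x',z)\Big).$$
Put $S_j=\sum_zM^j(z,y)$, so that $S_0=1$. Multiplying the last inequality by $M^j(z,y)$ and summing over $z$ gives
$$M^{j+1}(x,y)\le\frac{S_j-S_{j+1}}{2a}.$$
The sum over $j\ge0$ is at most $1/(2a)$. ∎

Since $R_y/R_x\le4$, a walk has expected length at most $1+2|U|$. In particular it ends with probability 1. Each walk in step 1 increases the number of colored vertices by one, so step 1 extends the proper coloring to $U$.

Fix any proper extension $c$ to $U$. All walks in the next two lemmas start from this coloring.

**Lemma 11.** *There are numbers $r_v\in[0,k]$, for $v\in U$, such that for every $y\in U$,*
$$\sum_v r_v\,\mathbb E[\text{number of steps at }y\text{ in the walk from }v]=R_y .$$

*Proof.* Let $n(v,y)$ be the expected number of steps at $y$ in the walk from $v$, not counting the first step of the walk. Put $Q_y(r)=\sum_vr_v\,n(v,y)$. The map
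$$r\mapsto\big(\max(0,R_y-Q_y(r))\big)_{y\in U}$$
is continuous and sends $\prod_y[0,R_y]$ to itself. By Brouwer's theorem it has a fixed point $r$.

For this $r$, the left side in the lemma is $T_y=r_y+Q_y=\max(R_y,Q_y)$. Let $\mu=\max_yT_y/R_y\ge1$. Every step but the first follows another step, so (7) and (6) give
$$Q_y\le\sum_xT_x\frac{e(x,y)}{R_x}\le\mu(R_y-a).$$
If $\mu>1$, a vertex attaining the maximum has $Q_y=\mu R_y$, a contradiction. Hence $T_y=R_y$ for all $y$. ∎

**Lemma 12.** *Let $c_v$ be the coloring produced by the walk from $v$. Then*
$$\sum_vr_v\,\mathbb E[\Phi(c_v)-\Phi(c)]\le W-m(c)/p .$$

*Proof.* The *rate* of an event is its probability in the walk from $v$, summed over $v$ with weights $r_v$. Fix one of the soft edges $f$ counted in $W$. A walk *touches* $f$ if it makes a step in $X_f$. Other walks leave both ends of $f$ unchanged.

Suppose that a walk touches $f$ and leaves it monochromatic. In its last step in $X_f$, one end of $f$ took the color then held by the other. By (7) and Lemma 11, the rate of this event is at most $\sum_{x\in X_f}R_x\cdot R_x^{-1}=|X_f|$.

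Next we bound the rate $\tau$ of touching $f$ from below. Let $\tau_x$ be the rate of the event that the first step in $X_f$ is at $x$, so that $\tau=\sum_{x\in X_f}\tau_x$. Lemmas 10 and 11 give, for $y\in X_f$,
$$R_y\le\tau_y+\sum_{x\in X_f}\tau_x\frac{R_y}{2aR_x}.$$
Divide by $R_y$ and sum over $y\in X_f$. Since $|X_f|\le2$,
$$|X_f|\le\Big(1+\frac1a\Big)\sum_{x\in X_f}\frac{\tau_x}{R_x}\le p\,\tau .$$

The contribution of $f$ to the left side of the lemma is therefore at most
$$\frac{w(f)}{|X_f|}\Big(|X_f|-\frac{|X_f|}p\,\mathbf 1\{f\text{ is monochromatic under }c\}\Big).$$
Summing over $f$ proves the claim. ∎

**Theorem 13.** *If $H$ is $t$-sparse and $k\ge2t+1$, some proper $k$-coloring leaves a fraction at most*
$$p=\Big(1+\frac1{k-2t}\Big)\frac1{k-3t/2}\le\frac4{k-t}$$
*of the soft weight monochromatic.*

*Proof.* For each layer in turn, choose a proper extension that minimizes $\Phi$. The left side in Lemma 12 is then nonnegative, so $m(c)\le pW$. Every soft edge is counted in exactly one layer, and we add up these bounds. The last inequality holds because $k-2t\ge1$ and $k-3t/2\ge(k-t)/2$. ∎

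Finally, Algorithm B reaches the fraction $(1+\varepsilon)p$ in expected time polynomial in the input size, $k$ and $1/\varepsilon$. Each layer is found by solving a convex quadratic program, and each walk has expected length $O(|U|)$. While the condition in step 2 holds, Lemma 12 and $r_v\le k$ show that one trial lowers $\Phi$ by at least $\varepsilon W/(k|U|)$ in expectation. Since $0\le\Phi\le W$, the expected number of trials is at most $k|U|/\varepsilon$.
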